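# Compressed Sensing under Matrix Uncertainty with Dependent Entries: Gaussian Equivalence and Optimum Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressed sensing decoder often has only a noisy copy of the measurement matrix. When the matrix has independent Gaussian entries, its unknown part acts as additional Gaussian noise. We prove that neither independence nor Gaussianity is needed. Let the matrix have any law with bounded operator norm, and let it be observed in white Gaussian noise together with arbitrary side information. For centered i.i.d. signals of dimension $N$ and positive measurement noise, and on average over the uncertainty level, the problem is within relative entropy $o(N)$ of a linear model with a known matrix and coloured Gaussian noise. That model involves only two posterior moments of the matrix, and a further $o(N^2)$ bits about the matrix are asymptotically useless. For Gauss–Bernoulli signals, averaging also over the noise level, the two models have the same Bayes-optimal error. When the sparsity basis is uniformly random and an effective spectrum converges, we compute this error from a potential in one variable.

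## 1. Introduction

Compressed sensing reconstructs a sparse vector from few linear measurements. In a real device the measurement matrix comes from a calibration and is known only up to an error. Estimators that tolerate such errors were analysed in [3, 4], and a message passing algorithm was given in [2]. Krzakala, Mézard and Zdeborová [1] asked for the smallest error that any decoder can reach, and computed it by the replica method for independent Gaussian entries. The unknown part of such a matrix, applied to the signal, is exactly Gaussian. This leads back to a known matrix, for which the replica formula has since been proved [5, 6].

For tight frames, products of matrices, or matrices about which something else has been learnt, the entries are dependent under the posterior, and this reduction has no evident reason to hold. Treating the unknown part as Gaussian noise then gives only a lower bound on the mutual information of Gaussian signals [7, 8], a bound known to be nearly tight for Gaussian matrices [9]. Central limit theorems for random projections [10, 11] do not apply, because we need the joint law of order $N$ projections that all use the same signal. Some hypothesis is necessary: an unknown permutation matrix turns a sparse signal into a sparse vector.

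This paper makes two contributions, both for matrices of bounded operator norm and positive measurement noise. The first is that the noisy copy of the matrix already supplies the missing hypothesis. For centered i.i.d. signals, on average over the uncertainty level, the unknown part of the matrix acts as Gaussian noise whatever its law (Theorem 1). For Gauss–Bernoulli signals, averaging also over the noise level, it is therefore optimal to denoise the matrix first and to decode afterwards (Theorem 2). The second is a formula for the optimum error of Gauss–Bernoulli signals in a random sparsity basis, valid whenever an effective spectrum converges (Theorem 3). We prove this convergence for orthogonally invariant ensembles with a limiting singular value law.

The proofs borrow several ideas. Generic side information removes correlations [12, 13], and Stein kernels control relative entropy [14]. Posterior means can be written through the density of the data [15], and overlaps concentrate at contact points of a free energy [16].

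## 2. Definitions

The signal $s\in\mathbb R^N$ has i.i.d. centered components of variance $\rho$. It is *Gauss–Bernoulli* if their law is $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$ with $0<\rho<1$. As in [1], the decoder receives

$$y=F^0s+\xi,\qquad F'=\frac{F^0+\sqrt\eta\,X}{\sqrt{1+\eta}},\tag{1}$$

where $F^0$ is $M\times N$, $\xi\sim\mathcal N(0,\Delta I)$ with $\Delta>0$, and $X$ has i.i.d. $\mathcal N(0,1/N)$ entries. We measure the uncertainty by $D=\eta/(1+\eta)\in(0,1)$.

The decoder also receives side information $U$ and $V$, either of which may be absent. The joint law of $(F^0,U,V)$ is arbitrary, but does not depend on $\eta$ or $\Delta$. The variables $s$, $\xi$, $X$ and $(F^0,U,V)$ are independent. Throughout we assume, for some constant $b$,

$$M\le bN,\qquad \mathbb E\big(\|F^0\|_{\rm op}-b\big)_+^4\le\frac1N,\qquad \varepsilon_N:=\frac1N+\frac{I(F^0;V|U)}{N^2}\to0.\tag{H}$$

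The second condition is what we mean by bounded operator norm. It holds for i.i.d. sub-Gaussian matrices with the usual scaling. The third allows $V$ to consist of $o(N)$ known random signals and their noisy measurements, since each carries $O(N)$ nats about $F^0$.

Put $\mathcal I=(U,F')$ and $\mathcal G=(U,V,F')$. Ignoring $V$, define

$$\hat F=\mathbb E[F^0|\mathcal I],\qquad A=F^0-\hat F,\qquad C=\mathbb E[AA^T|\mathcal I],\qquad\Sigma=\Delta I+\rho C.$$

The *equivalent model* is

$$\tilde y=\hat Fs+\Sigma^{1/2}z.\tag{2}$$

The Bayes-optimal errors are $E_N=\frac1N\mathbb E\|s-\mathbb E[s|y,\mathcal G]\|^2$ and its analogue $\tilde E_N$ for $\tilde y$.

The letters $z,z',g$ denote fresh standard Gaussian vectors, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Constants $c$ depend neither on $N$ nor on the law of $(F^0,U,V)$. We write $h$ for differential entropy and $\mathcal J$ for Fisher information. The following standard facts will also be used conditionally.

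**(F1)** *Gaussian observations* [17, 18]. Let $Y_t=tx+B_t$, where $B$ is a standard Brownian motion independent of the square-integrable vectors $x,\varphi$. With $\mathrm{Cov}_t$ the covariance given $Y_t$,

$$\nabla_Y\mathbb E[\varphi|Y_t]=\mathrm{Cov}_t(\varphi,x),\quad\int_0^\infty\mathbb E\|\mathrm{Cov}_t(\varphi,x)\|^2dt\le\mathbb E\|\varphi\|^2,\quad\frac{d}{dt}I(x;Y_t)=\tfrac12\mathbb E\operatorname{tr}\mathrm{Cov}_t(x,x).$$

For $n_u=x+\sqrt u\,z$, the inequality reads $\int_0^\infty\mathbb E\|\nabla_n\mathbb E[\varphi|n_u]\|^2du\le\mathbb E\|\varphi\|^2$.

**(F2)** *Derivatives of the entropy.* Let $n=m_\theta+\sqrt\Delta z$ have density $p$, where $m_\theta$ is differentiable in $L^2$. Then

$$\nabla\log p(n)=-\mathbb E[z|n]/\sqrt\Delta,\qquad\partial_\theta h(n)=-\mathbb E[\nabla\log p(n)\cdot\partial_\theta m_\theta].$$

Under the addition of white noise of variance $u$, one has $\partial_uh(p)=\frac12\mathcal J(p)$ and $\partial_u\mathrm{KL}(p\|q)=-\frac12\int p\,\|\nabla\log(p/q)\|^2$.

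**(F3)** *Transport inequalities* [19, 20]. If $q$ is Gaussian with identity covariance, then $W_2(p,q)^2\le2\,\mathrm{KL}(p\|q)$. For general $p,q$, one has $|h(p)-h(q)|\le W_2(p,q)\max(\mathcal J(p),\mathcal J(q))^{1/2}$.

## 3. Gaussian equivalence

Let $\mathcal K_N=\frac1N\,\mathbb E\,\mathrm{KL}\big(P_{y|s,\mathcal G}\,\|\,\mathcal N(\hat Fs,\Sigma)\big)$.

**Theorem 1.** *Assume (H). For every centered i.i.d. signal of variance $\rho$ and every $\Delta>0$,*

$$\int_0^1\mathcal K_N\,dD\to0,\qquad\big|I(s;y|\mathcal G)-I(s;\tilde y|\mathcal I)\big|\le cN\sqrt{\mathcal K_N}.$$

*For Gaussian and Gauss–Bernoulli signals the integral is at most $c\,\varepsilon_N^{1/6}$.*

For Gaussian signals, $I(s;\tilde y|\mathcal I)=\frac12\mathbb E\log\det(I+\rho\hat F^T\Sigma^{-1}\hat F)$ is the lower bound of [7, 8]. On average over $D$, that bound is thus tight to leading order for every ensemble satisfying (H).

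Since $As+\xi$ has covariance $\Sigma$ given $\mathcal I$,

$$N\mathcal K_N=\tfrac12\mathbb E\log\det(2\pi e\Sigma)-h(As+\xi\,|\,s,\mathcal G).\tag{3}$$

We first assume that the signal has a bounded Stein kernel, that is, a bounded $\tau\ge0$ with $\mathbb E[s_1f(s_1)]=\mathbb E[\tau(s_1)f'(s_1)]$. Then $\mathbb E\tau=\rho$. The Gaussian law has $\tau=\rho$, and the Gauss–Bernoulli law has $\tau(x)=1_{x\ne0}$.

Put $T=\mathrm{diag}(\tau(s_i))$ and $W=(V,s,y)$. The key step is that revealing $W$ barely moves the first two posterior moments of the matrix.

**Lemma 1.** *Let $r(D)=\mathbb E\big\|\mathbb E[A|\mathcal I,W]\big\|^2+\mathbb E\big\|\mathbb E[ATA^T|\mathcal I,W]-\rho C\big\|^2$. Then $\int_0^1r\,dD\le cN\sqrt{\varepsilon_N}$.*

*Proof.* As $r\le cN$, we may assume $\var{}\varepsilon_N\le1$. Put $t=1/\eta$, so that $|dD|\le dt$. Observing $F'$ is equivalent to observing $Y_t=tF^0+B_t$, where the entries of $B_t$ are independent Brownian motions of variance $t/N$. This makes $(\mathcal I_t)$ a filtration. For a matrix process, write $[Z]^2=\int_0^1\mathbb E\|Z_t\|^2dD$.

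We use two elementary bounds. For a martingale $Z$ and $\ell>0$, orthogonality of increments gives

$$[Z_{\cdot+\ell}-Z]^2\le\ell\,\sup_t\mathbb E\|Z_t\|^2.\tag{4}$$

If $H$ is a conditional expectation of $F^0$ and $Z$ is a difference of two such expectations, then

$$\mathbb E\|HTZ^T\|^2\le c\,\mathbb E\|Z\|^2+c\sqrt N.\tag{5}$$

Indeed $\|H\|_{\rm op}\le b+\beta$ with $\mathbb E\beta^4\le1/N$, while $\mathbb E\|Z\|^4\le cN^2$.

*First moment.* Let $\hat F^W_t=\mathbb E[F^0|\mathcal I_t,W]$ and $\delta_t=\hat F_t^W-\hat F_t$. By (F1), for every $t_1$,

$$\frac N2\int_0^{t_1}\mathbb E\|\delta_t\|^2dt=I(F^0;Y_{t_1}|U)-I(F^0;Y_{t_1}|U,W)=I(W;Y_{t_1}|U)\le I(W;F^0|U).$$

The right side is at most $I(F^0;V|U)+\mathbb E\|F^0s\|^2/(2\Delta)\le cN^2\varepsilon_N$. Hence

$$\int_0^\infty\mathbb E\|\delta_t\|^2dt\le cN\varepsilon_N.\tag{6}$$

*Second moment.* Define

$$K_t^W=\mathbb E[F^0TF^{0T}|\mathcal I_t,W]-\hat F_t^WT\hat F_t^{WT},\qquad K_t=\mathbb E[F^0TF^{0T}|\mathcal I_t,T]-\hat F_tT\hat F_t^T.$$

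All the conditional expectations here are martingales. By (4) and (5),

$$[K_{\cdot+\ell}-K]^2+[K^W_{\cdot+\ell}-K^W]^2\le c(\ell N+\sqrt N).\tag{7}$$

The increment $\Gamma=B_{t+\ell}-B_t$ is independent of $(F^0,\mathcal I_t,W)$. By (F1), the derivative of either posterior mean with respect to $Y_{t+\ell}$ is $N$ times the corresponding posterior covariance. Gaussian integration by parts in $\Gamma$ therefore gives

$$\mathbb E[K^W_{t+\ell}-K_{t+\ell}\,|\,\mathcal I_t,W]=\ell^{-1}\,\mathbb E[\delta_{t+\ell}T\Gamma^T\,|\,\mathcal I_t,W].$$

Test this against an $(\mathcal I_t,W)$-measurable matrix $Q$, for which $\mathbb E\|Q\Gamma\|^2=\ell\,\mathbb E\|Q\|^2$. By Cauchy–Schwarz, the right side has mean squared norm at most $c\,\mathbb E\|\delta_{t+\ell}\|^2/\ell$. Together with (6) and (7), and with the choice $\ell=\sqrt{\varepsilon_N}$, this yields

$$[K^W-K]^2\le c\big(\ell N+\sqrt N+N\varepsilon_N/\ell\big)\le cN\sqrt{\varepsilon_N}.$$

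Next, let $C_{t,i}$ be the covariance of column $i$ of $F^0$ given $\mathcal I_t$. Then $K_t-\rho C_t=\sum_i(\tau(s_i)-\rho)C_{t,i}$. The coefficients are i.i.d., centered and independent of $\mathcal I_t$. So (F1) gives

$$[K-\rho C]^2\le c\int_0^\infty\mathbb E\|\mathrm{Cov}_t(F^0,F^0)\|^2dt\le c\,\mathbb E\|F^0\|^2/N\le c.$$

Finally, $\mathbb E[A|\mathcal I,W]=\delta$ and $\mathbb E[ATA^T|\mathcal I,W]=K^W+\delta T\delta^T$. The terms in $\delta$ are bounded by (5) and (6). ∎

*Proof of Theorem 1.* Fix $D$. For $\theta\in[0,1]$ and $u\ge0$, let

$$n=\sqrt\theta\,As+\sqrt{(1-\theta)\rho}\;C^{1/2}g+\sqrt\Delta\,z+\sqrt u\,z',\qquad H(\theta,u)=h(n|s,\mathcal G).$$

Since $0\le\partial_uH\le M/(2\Delta)$, equation (3) gives

$$N\mathcal K_N\le H(0,u)-H(1,u)+cuN.\tag{8}$$

Let $p(n|s)$ be the density of $n$ given $(s,\mathcal G)$. Its gradients are $\nabla_n\log p=\phi$ and $\nabla_s\log p=\sqrt\theta\,\psi$, where

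$$\phi=-\mathbb E[z|n,s,\mathcal G]/\sqrt\Delta,\qquad\psi=\mathbb E[A^Tz|n,s,\mathcal G]/\sqrt\Delta.$$

In particular $\nabla_s\phi=\sqrt\theta\,(\nabla_n\psi)^T$. By (F1), for each $\theta$,

$$\int_0^\infty\mathbb E\big(\|\nabla_n\phi\|^2+\|\nabla_n\psi\|^2\big)\,du\le cN.\tag{9}$$

Apply (F2), then the Stein identity in each $s_i$ and Gaussian integration by parts in $g$. The bound (9) supplies the required integrability. For almost all $(\theta,u)$ we obtain

$$-2\,\partial_\theta H=\mathbb E\operatorname{tr}\big[(ATA^T-\rho C)\nabla_n\phi\big]+\mathbb E\operatorname{tr}\big[AT\,\nabla_n\psi\big].\tag{10}$$

Both Jacobians are functions of $(n,s,\mathcal G)$. We can realize $n$ as $\sqrt\theta(y-\hat Fs)$ plus fresh Gaussian noise of covariance $(1-\theta)\Sigma+uI$. Then $(n,s,\mathcal G)$ is independent of $F^0$ given $(\mathcal I,W)$. In (10) we may therefore replace $A$ and $ATA^T$ by their expectations given $(\mathcal I,W)$.

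Integrate over $\theta$, average (8) over $u\in(0,w)$, and use Cauchy–Schwarz with (9). This gives

$$\mathcal K_N\le cw+c\sqrt{r(D)/(Nw)}.$$

By Lemma 1, the choice $w=\varepsilon_N^{1/6}$ gives the stated rate.

A general signal law can be approximated within any $\epsilon$ in $W_2$ by a centered law of variance $\rho$ with a bounded Stein kernel. It suffices to take a density supported on a compact interval and bounded below there. Couple the two signals coordinatewise and interpolate linearly. By (F2), the entropy in (3) changes by at most $c\epsilon N$. Thus $\int\mathcal K_N\,dD\to0$ in general.

By (F3), we can couple $y$ and $\tilde y$ given $(s,\mathcal G)$ so that

$$\mathbb E\|\Sigma^{-1/2}(y-\tilde y)\|^2\le2N\mathcal K_N.\tag{11}$$

Let $R$ be any observation of $s$ through an independent channel. Given $(R,\mathcal G)$, both whitened vectors have Fisher information at most $\operatorname{tr}\Sigma/\Delta$. The second part of (F3) gives

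$$|h(y|R,\mathcal G)-h(\tilde y|R,\mathcal G)|\le cN\sqrt{\mathcal K_N}.\tag{12}$$

Taking $R$ empty and $R=s$ proves the bound on the mutual informations. ∎

## 4. Bayes-optimal error

Equal mutual informations do not by themselves imply equal errors. For Gauss–Bernoulli signals we close this gap by a deconvolution formula. Fix $0<\Delta_1<\Delta_2$ and put $\Omega=(0,1)\times(\Delta_1,\Delta_2)$.

**Theorem 2.** *Assume (H) and a Gauss–Bernoulli signal. Then*

$$\int_\Omega|E_N-\tilde E_N|\,dD\,d\Delta\to0.$$

*Moreover, for each $\epsilon>0$ there is a decoder that uses only $(y,\hat F,C,\Delta,\rho)$ and whose error, averaged over $\Omega$, exceeds the optimum by at most $\epsilon$ for all large $N$.*

*Proof.* In this proof, expectations also average over a uniform point $(D,\Delta)\in\Omega$ and a uniform index $i$. Let $a$ be column $i$ of $\hat F$. Take any sequence $\gamma=\gamma_N\to0$ and put $R=\sqrt\gamma\,s+z$. We first show that $R$ does not change the posterior mean.

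*Step 1: the noise is insensitive to one coordinate.* Use the notation of Section 3 with $\theta=1$, base noise $\Delta_1$ and $u=\Delta-\Delta_1$, so that $n=y-\hat Fs$. Integration by parts in $z$ gives $\mathbb E\|\psi\|^2=\mathbb E\operatorname{tr}[A\nabla_n\psi]$. As in (10), this is $o(N)$ by Lemma 1 and (9). Hence $\mathbb E|\partial_{s_i}\log p(n|s)|\to0$.

Integrate $\partial_{s_i}p$ from $0$ to $s_i$, and use that the Gaussian tail is at most a constant times the Gaussian density. It follows that setting $s_i$ to zero changes $p(\cdot|s)$ by $o(1)$ in mean total variation. It also changes the law of $R$ by $o(1)$. So the law of $(s_i,\,y-as_i,\,R,\,\mathcal G)$ is within $o(1)$ in total variation of a law under which $s_i$ is independent of the other three.

*Step 2: deconvolution.* The characteristic function $1-\rho+\rho e^{-k^2/2}$ of the signal law $P$ is bounded below. Hence there is a Schwartz function $\nu$ with $(\nu*P)(dx)=xP(dx)$. If $s_i$ is independent as above, every $f$ with $|f|\le1$ satisfies

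$$\mathbb E[s_if(y,R,\mathcal G)]=\int\nu(u)\,\mathbb Ef(y+ua,R,\mathcal G)\,du.$$

By Step 1, this holds under the true law up to $o(1)$, uniformly in $f$.

For a density $q$, put $\Lambda_q(u)=q(y-ua)/q(y)$. Let $q_R$ be the density of $y$ given $(R,\mathcal G)$, and $q_0$ its density given $\mathcal G$. Taking the supremum over $f$ gives

$$\mathbb E\Big|\,\mathbb E[s_i|y,R,\mathcal G]-\int\nu(u)\Lambda_{q_R}(u)\,du\,\Big|\to0.\tag{13}$$

The same holds without $R$, with $q_0$ in place of $q_R$.

*Step 3: comparison of the ratios.* Let $\tilde q$ be the density of $\tilde y$ given $\mathcal I$, and let $(q,q')$ be either $(q_R,q_0)$ or $(q_0,\tilde q)$. At $\Delta=\Delta_1$ the mean of $\mathrm{KL}(q\|q')$ is $o(N)$. For the first pair it is at most $\gamma\rho N/2$, and for the second we use Theorem 1. Integrating (F2) over $\Delta$ gives $\mathbb E\|\nabla\log(q/q')(y)\|^2=o(N)$.

Restrict to the $\mathcal I$-measurable event $\|\hat F\|_{\rm op}\le b+1$, whose probability tends to one. There $\mathbb E(a\cdot\nabla\log(q/q'))^2\to0$. Since $q$ is a convolution with $\mathcal N(0,\Delta_1I)$, data processing for the $\chi^2$ divergence gives $\mathbb E\Lambda_q(u)^2\le e^{cu^2}$. By Cauchy–Schwarz, $a\cdot\nabla\log(q/q')(y-ua)\to0$ in $L^1$, locally uniformly in $u$. Integrating along the segment shows that

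$$\Lambda_q(u)-\Lambda_{q'}(u)\to0\quad\text{in probability, for each }u.\tag{14}$$

The ratios $\Lambda_{q_R}(u)$ and $\Lambda_{q_0}(u)$ have conditional mean one, and bounded second moments on our event. For them, (14) therefore holds in $L^1$. By (13) and dominated convergence, the posterior means with and without $R$ agree asymptotically in $L^1$. Their fourth moments are bounded, so they also agree in $L^2$. Writing $E_N(\gamma)$ for the error given $R$, we have shown that

$$\int_\Omega\big(E_N-E_N(\gamma_N)\big)\to0\quad\text{for every }\gamma_N\to0.\tag{15}$$

The same proof applies to $\tilde E_N$, where Step 1 is immediate.

*Step 4: conclusion.* By (F1), $\frac2{N\gamma}I(s;R|y,\mathcal G)$ lies between $E_N(\gamma)$ and $E_N$, and likewise in the equivalent model. By (12), the two informations differ by at most $cN\sqrt{\mathcal K_N}$. Since $\mathcal K_N$ decreases with $\Delta$, Theorem 1 lets us choose $\gamma_N\to0$ with $\int_\Omega\sqrt{\mathcal K_N}=o(\gamma_N)$. Then (15) proves the first claim.

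For the second claim, take the decoder $\int\nu(u)\min\{\Lambda_{\tilde q}(u),L\}\,du$, clipped to $[-L',L']$. By (13) and (14), its unclipped version approaches $\mathbb E[s_i|y,\mathcal G]$ in $L^1$ as $N\to\infty$ and then $L\to\infty$. Choose $L'$ so that clipping the posterior mean has a small effect in $L^2$, and then take $L$ large. ∎

## 5. The potential: optimum reconstruction bounds

Now let the signal be Gauss–Bernoulli in a *random basis*: $y=F^0Os+\xi$, where $O$ is an independent Haar orthogonal matrix known to the decoder. This is model (1) for the matrix $F^0O$, with $O$ included in $U$. If the law of $F^0$ is right-orthogonally invariant and there is no side information, inserting $O$ changes nothing.

Let $\iota(\lambda)$ and $\mathsf m(\lambda)$ be the mutual information and the minimum mean-squared error of the scalar channel $\sqrt\lambda\,s_1+z$. We have $-\mathsf m'=\mathbb E\,\mathrm{Var}(s_1|\cdot)^2>\mathsf m^2$ for $\lambda>0$ [21], and $\lambda\mathsf m(\lambda)\to\rho$ as $\lambda\to\infty$ [22]. Hence $v(\lambda)=(1/\mathsf m(\lambda)-\lambda)^{-1}$ decreases strictly from $\rho$ to $0$. Let $\lambda(v)$ be its inverse, extended by $0$ for $v\ge\rho$.

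For a law $\mu$ on $[0,\infty)$, define the potential

$$\Phi_\mu(v)=\frac12\int\log(1+vx)\,\mu(dx)+\Psi(v),\qquad\Psi(v)=\max_{\lambda\ge0}\Big\{\iota(\lambda)-\frac12\log(1+v\lambda)\Big\}.\tag{16}$$

The unique maximizer is $\lambda(v)$. So $\Psi$ is $C^1$ on $(0,\infty)$, vanishes for $v\ge\rho$, and satisfies

$$-\Psi'(v)=\frac{v-e^*(v)}{2v^2},\qquad e^*(v)=\frac v{1+v\lambda(v)},\qquad\lim_{v\to0}\big(-2v\Psi'(v)\big)=\rho.\tag{17}$$

Let $v^*$ be the smallest minimizer of $\Phi_\mu$, and put $E^*(\mu)=\mathsf m(\lambda(v^*))$. The *effective spectrum* $\mu_N$ is the empirical eigenvalue law of

$$S=\hat F^T(\Delta I+\rho C)^{-1}\hat F.$$

**Theorem 3.** *Assume (H) and a Gauss–Bernoulli signal in a random basis.*

*(a) For every $\Delta>0$, $\ \int_0^1\big|\frac1NI(s;y|\mathcal G,O)-\mathbb E\min_v\Phi_{\mu_N}(v)\big|\,dD\to0$.*

*(b) Suppose that, for $(D,\Delta)$ uniform on $\Omega$, $\mu_N$ converges weakly in probability to a law $\mu_{D,\Delta}$ depending only on $(D,\Delta)$. Then $E_N\to E^*(\mu_{D,\Delta})$ in $L^1(\Omega)$. The convergence also holds at every point of $\Omega$ where this limit is continuous.*

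First-order thresholds are thus the points where the global minimizer of (16) jumps. For i.i.d. Gaussian $F^0$ without side information and $M/N\to\alpha$, we have $\hat F=\sqrt{1-D}\,F'$ and $C=DI$. Stationarity of (16) then becomes the fixed point equation of [1],

$$E=\mathsf m\Big(\frac{\alpha(1-D)}{\Delta+E+(\rho-E)D}\Big).$$

For a matrix with orthonormal rows one has instead $C=I-\hat F\hat F^T$. The effective noise is then coloured, and weakest along the directions in which $\hat F$ is largest.

We need the formula for a known matrix with an arbitrary spectrum. It was predicted in [23, 24] and proved for special classes in [25, 26]. As $S$ need not belong to those classes, we include a proof.

**Proposition 1.** *Uniformly over deterministic $0\preceq S\preceq\beta I$ with spectral law $\mu$,*

$$\tfrac1NI(s;S^{1/2}Os+z\,|\,O)=\min_v\Phi_\mu(v)+o(1).$$

*Proof.* By sign symmetry we may take $O\in SO(N)$. Let $x$ have $j$ Gauss–Bernoulli coordinates, followed by a block $x_G$ of $k=N-j$ coordinates of law $\mathcal N(0,v)$. Let $y=S^{1/2}Ox+z$ and $\mathcal F(j,v)=I(x;y|O)$. Define

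$$\Theta_j=\min_{v>0}\{\mathcal F(j,v)+k\Psi(v)\},\qquad d_j(v)=\mathcal F(j+1,v)-\mathcal F(j,v)-\Psi(v).$$

We must show that $\Theta_N-\Theta_0=o(N)$.

Since $0\le\partial_v\mathcal F\le k\beta/2$, minimizers $v_j$ can be chosen in a fixed compact subset of $(0,\rho]$, on which $d_j$ is bounded. Also $d_j(v_{j+1})\le\Theta_{j+1}-\Theta_j\le d_j(v_j)$. It therefore suffices to prove that $d_j(w_N)\to0$ along any sequence with $k/N$ bounded below, $w_N\in\{v_j,v_{j+1}\}$ and $w_N\to v$. Write $\lambda=\lambda(v)$ and $e^*=e^*(v)$.

*Step 1: the error of the Gaussian block.* Let $e_N(u)$ be the Bayes error per coordinate of $x_G$ when its variance is $u<2\rho$. We realize this variance by drawing $x_G$ with variance $2\rho$, observing it as in (F1) up to time $\gamma=1/u-1/(2\rho)$, and subtracting its conditional mean. This shows that $e_N$ is nondecreasing and that

$$k^{-1}\partial_u\mathcal F(j,u)=\frac{u-e_N(u)}{2u^2}.$$

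Pass to a subsequence along which $e_N\to e$ pointwise. The point $w_N$ minimizes $\mathcal F(j,\cdot)/k+\Psi$ up to $O(1/N)$, so $v$ minimizes the limit. Comparing one-sided derivatives with (17) gives $e(v+)\le e^*\le e(v-)$. As $e$ is nondecreasing, it is continuous at $v$, and $e_N(u_N)\to e^*$ whenever $u_N\to v$.

*Step 2: concentration.* Let $m_\gamma$ be the posterior mean of the recentered block, and $\mathrm{Cov}_\gamma$ its posterior covariance. Let $\gamma$ correspond to $w_N$, and put $\ell=N^{-1/4}$. By Step 1, $\mathbb E\|m_{\gamma'}-m_\gamma\|^2=o(N)$ uniformly for $\gamma'\in[\gamma,\gamma+\ell]$. By (F1), one such $\gamma'$ has $\mathbb E\|\mathrm{Cov}_{\gamma'}\|^2\le cN^{5/4}$. The law of total covariance and Step 1 then give $\mathbb E\|\mathrm{Cov}_\gamma\|=o(N)$.

Let $L_\gamma$ be the log-density of $y$ given $O$ and the extra observation. After recentering it is a function of $(z,O,x)$, and we claim that its variance is $O(N)$. Its gradients in $z$ and $O$ have mean squared norms $O(N)$ and $O(N^2)$, while the corresponding Poincaré constants are $1$ and $O(1/N)$. For the variable $x$, convexity of $\log p(y)+\|y\|^2/2$ shows that replacing $x_i$ by $x_i'$ lowers $L_\gamma$ by at most

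$$|\partial_iL_\gamma|\,|x_i-x_i'|+\beta|x_i-x_i'|^2/2.$$

Since $\partial_iL_\gamma$ has bounded fourth moment by (F2), the Efron–Stein inequality completes the claim.

By Girsanov's formula, $L_{\gamma+\ell}-L_\gamma$ equals $\frac12\int_\gamma^{\gamma+\ell}\|m_{\gamma'}\|^2d\gamma'$ plus a martingale increment of variance $O(N\ell)$. Dividing by $k\ell$ shows that $\|m_\gamma\|^2/k$ concentrates. Its limit is $v-e^*$.

We also have $\|x_G\|^2/k\to v$ and $\mathbb E\|\mathrm{Cov}_\gamma\|=o(N)$. Consequently, for two posterior samples $x^1,x^2$ of the block, the Gram matrix of $(m_\gamma,\,x^1-m_\gamma,\,x^2-m_\gamma)/\sqrt k$ tends in probability to $\mathrm{diag}(v-e^*,e^*,e^*)$.

*Step 3: the channel of one coordinate.* By rotation invariance, we may replace $x_{j+1}$ by $\omega\cdot x_G$, with $\omega$ an independent uniform unit vector. Compute the first two moments, over $\omega$, of the posterior characteristic function of $\omega\cdot(x_G-m_\gamma)$. By Step 2, the posterior of $x_{j+1}$ converges in distribution to $\mathcal N(\zeta,e^*)$, with $\zeta\sim\mathcal N(0,v-e^*)$. This is the posterior of the scalar Gaussian channel with signal-to-noise ratio $\lambda$.

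The likelihood $\mathcal R(u)=p(y|x_{j+1}=u,O)/p(y|O)$ is the ratio of the posterior density to the prior density, and $\mathcal R(u)e^{\beta u^2/2}$ is convex. Convexity turns weak convergence into locally uniform convergence. It also bounds $\mathcal R$ deterministically on compact sets, because $\mathcal R$ has prior mean one.

With input law $Q$, the channel $x_{j+1}\mapsto(y,O)$ has mutual information

$$I_Q=\mathbb E\int\mathcal R\,\log\frac{\mathcal R}{\int\mathcal R\,dQ}\,dQ.$$

For compactly supported $Q$, this converges to the value for the scalar Gaussian channel. By (F2), $|I_Q-I_{Q'}|\le\sqrt\beta\,W_2(Q,Q')$, so the convergence extends to laws of finite variance.

By the chain rule, $\mathcal F(j+1,w_N)-\mathcal F(j,w_N)$ is the difference of $I_Q$ for $Q=P$ and $Q=\mathcal N(0,w_N)$. It therefore tends to $\iota(\lambda)-\frac12\log(1+v\lambda)=\Psi(v)$. ∎

*Proof of Theorem 3.* Given $\mathcal I$, whitening reduces the equivalent model to that of Proposition 1. By (H), $\|S\|_{\rm op}\le(b+1)^2/\Delta$ outside an event whose contribution is negligible. Theorem 1 now gives (a).

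For (b), observing $\sqrt\gamma\,s+z$ in the equivalent model replaces $S$ by $S+\gamma I$. The limiting information is then

$$i(\gamma)=\min_v\Big\{\frac12\int\log\big(1+v(x+\gamma)\big)\,d\mu+\Psi(v)\Big\}.$$

The envelope theorem and stationarity give $2i'(0+)=\int\frac{v^*}{1+v^*x}\,d\mu=E^*(\mu)$. By (F1), $2(i(\gamma)-i(0))/\gamma$ is the limit of a quantity lying between $\tilde E_N(\gamma)$ and $\tilde E_N$. Let $\gamma\to0$, and use (15) and Theorem 2. This gives convergence in $L^1(\Omega)$. Since $E_N$ is monotone in $D$ and in $\Delta$, convergence at continuity points follows. ∎

The formula also decides whether matrix uncertainty leaves an error floor.

**Corollary 1.** *Fix $D$, and suppose that the limit $\mu_{D,\Delta}$ exists for all small $\Delta$. Put*

$$\kappa=\lim_{x\to\infty}\lim_{\Delta\to0}\mu_{D,\Delta}\big((x,\infty)\big).$$

*As $\Delta\to0$, $E^*(\mu_{D,\Delta})$ tends to $0$ if $\kappa>\rho$, and stays bounded away from $0$ if $\kappa<\rho$.*

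*Proof.* As $\Delta$ decreases, $\mu_{D,\Delta}$ increases to a law $\mu_0$ on $[0,\infty]$ with mass $\kappa$ at infinity. We have

$$2v\Phi'(v)\le\int\frac{vx}{1+vx}\,d\mu_0+2v\Psi'(v),$$

and the right side tends to $\kappa-\rho$ as $v\to0$. If $\kappa<\rho$, this bounds $v^*$ below uniformly in $\Delta$.

If $\kappa>\rho$, take $0<v_1<v_0$. Uniformly for $v\ge v_0$,

$$\Phi(v)-\Phi(v_1)\ge\frac\kappa2\log(v_0/v_1)-\Psi(v_1)-o(1)\qquad(\Delta\to0).$$

By (17), $\Psi(v_1)\sim\frac\rho2\log(1/v_1)$, so the right side is eventually positive if $v_1$ is small. Hence $v^*<v_0$ for small $\Delta$, and $v_0$ was arbitrary. ∎

## 6. Invariant ensembles and message passing

Let $F^0=O_1\Lambda O_2$, with $O_1,O_2$ independent Haar matrices. Suppose that $\Lambda$ is deterministic, that $\|\Lambda\|_{\rm op}\le b$, and that its singular value law converges. Let $M\le N$ and $M/N\to\alpha>0$, and suppose there is no side information.

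Write $F'=\sum_j\sigma_ju_jw_j^T$ for the singular value decomposition. By asymptotic freeness [27], normalized traces of words in $F^0$, $F'$ and their transposes converge in probability. In particular the $\sigma_j$ have a limit law $\varrho$. It has no atom at zero, because successive distances between rows give $\mathbb E\log\det F'F'^T\ge-cN$.

The empirical measures of the $\sigma_j$, weighted by $u_j^TF^0w_j$ and by $\|F^{0T}u_j\|^2$, converge as well. Indeed the odd moments of the first and the even moments of the second are such traces. Let $a(\sigma)$ and $q(\sigma)$ be the bounded densities of their limits with respect to $\varrho$. The function $a$ is the optimal singular value shrinker studied in [28].

**Proposition 2.** *For these ensembles the hypothesis of Theorem 3(b) holds. The law $\mu_{D,\Delta}$ has mass $1-\alpha$ at zero, and the remaining mass follows the law of*

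$$\frac{a(\sigma)^2}{\Delta+\rho\,\big(q(\sigma)-a(\sigma)^2\big)},\qquad\sigma\sim\varrho.$$

*Proof.* Invariance under sign changes of singular vectors gives $\hat F=\sum a_ju_jw_j^T$ and $\mathbb E[F^0F^{0T}|F']=\sum q_ju_ju_j^T$, with bounded coefficients.

Rotate $(u_j,u_k)$ and $(w_j,w_k)$ by the same small angle. Then $F'$ moves at speed $\sqrt2|\sigma_j-\sigma_k|$, and the two posterior means move at speeds $\sqrt2|a_j-a_k|$ and $\sqrt2|q_j-q_k|$. Different pairs move $F'$ in orthogonal directions. So (F1) gives, on every compact interval of $D$,

$$\int\mathbb E\sum_{j<k}\frac{(a_j-a_k)^2+(q_j-q_k)^2}{(\sigma_j-\sigma_k)^2}\,dD\le cN^2.$$

Group the singular values into bins of width of order $\ell$, with endpoints that are not atoms of $\varrho$. Bins with fewer than $\ell^{3/2}N$ indices contain $O(\sqrt\ell N)$ indices in total. On the other bins, the last display bounds the total squared deviation of $a_j$ and $q_j$ from their bin averages by $O(\sqrt\ell N)$ in mean. The bin averages converge to the corresponding averages of $a$ and $q$. Now let $\ell\to0$, and note that the remaining eigenvalues of $S$, beyond $N-M$ zeros, are $a_j^2/(\Delta+\rho(q_j-a_j^2))$. ∎

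For these ensembles, one singular value decomposition thus supplies $\hat F$ and $C$ up to Frobenius error $o(\sqrt N)$, on average over $D$.

Once $\hat F$ and $C$ are available, any ensemble in Theorem 3(b) with $\mu=\mu_{D,\Delta}\ne\delta_0$ can be decoded by vector approximate message passing [29]. One applies it to the data $\Sigma^{-1/2}y$ and the matrix $\Sigma^{-1/2}\hat FO$. For a right-invariant matrix with bounded convergent spectrum, the state evolution of [29] gives the limiting error $\mathsf m(\lambda_k)$ at iteration $k$, where

$$v_0=\rho,\qquad\lambda_k=\Big(\int\frac{v_k}{1+v_kx}\,d\mu\Big)^{-1}-\frac1{v_k},\qquad v_{k+1}=v(\lambda_k).$$

This applies to the equivalent model. With the coefficients of the algorithm fixed at their limits, each iterate is Lipschitz in the data. So (11) transfers the same limit, in probability, to the true measurements.

The recursion is monotone, and $v_k$ decreases to the largest stationary point of $\Phi_\mu$ in $(0,\rho]$. Message passing therefore attains the optimum exactly when that point is $v^*$. This is the spinodal picture of [1], with the effective spectrum in place of the Marchenko–Pastur law.

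## 7. Conclusions

A matrix of bounded norm observed in white Gaussian noise affects compressed sensing of centered i.i.d. signals, to leading order, only through its posterior mean and its posterior row covariance. For Gauss–Bernoulli signals in a random basis, one spectrum built from these two matrices gives the optimum error and its thresholds.

The results need positive measurement noise. They hold on average over the uncertainty level, and those on the error also average over the noise level, apart from the pointwise statement in Theorem 3(b). We do not claim that $\hat F$ and $C$ can be computed efficiently for every ensemble.

Theorem 1 also applies to blind calibration [30] with any number of signals, by putting the other measurements in $U$. Determining the resulting $\hat F$ and $C$ when there are of order $N$ signals is not addressed here.
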